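\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defi}{Definition}

\newcommand{\bos}[1]{\boldsymbol{#1}}
\newcommand{\pr}{\mathcal{P}^{\downarrow}_d}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\title{An optimal two-sided majorization precursor on the majorization lattice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
St\'evins, Jabbour, Deside and Cerf proved that the direct sum of two probability vectors majorizes the direct sum of their meet and join. We extend this \textit{precursor} to $n$ vectors and their lattice order statistics, and we prove a converse: the relation is reversed once the direct sum of the original vectors is tensored with an explicit distribution $\bos c_n$, equal to $(3/4,1/4)$ for $n=2$. A fixed distribution has this property in all dimensions if and only if it is majorized by $\bos c_n$. We then show that the Shannon entropy is modular on the majorization lattice up to one bit, and up to $\log(n^n/n!)$ for $n$ vectors. The entropy of the meet of $n$ vectors is given by inclusion--exclusion over their joins, with an error between $0$ and $(n-1)\log\frac{n}{n-1}$. These are the best possible dimension-independent constants. For R\'enyi entropies of order $\alpha\in(0,1)\cup(1,\infty)$, the deviation from modularity is unbounded as the dimension grows.
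\end{abstract}

\begin{IEEEkeywords}
Majorization lattice, supermodularity, order statistics, inclusion--exclusion, Shannon entropy, R\'enyi entropy, Tsallis entropy.
\end{IEEEkeywords}

\section{Introduction}

Majorization compares probability distributions by how concentrated they are, and a single majorization relation yields an inequality for every Schur-concave measure of uncertainty~\cite{MOA}. Two sorted distributions $\bos p,\bos q$ need not be comparable, but they always have a meet $\bos p\wedge\bos q$ and a join $\bos p\vee\bos q$~\cite{Bapat,CV}. Cicalese and Vaccaro~\cite{CV} proved that the Shannon entropy is supermodular and subadditive on the resulting lattice. Together, these two properties say that the \textit{modularity gap}
\begin{equation}\label{eq:gap}
H(\bos p\wedge\bos q)+H(\bos p\vee\bos q)-H(\bos p)-H(\bos q)
\end{equation}
lies between $0$ and $H(\bos p\vee\bos q)$. Yadav and Shkel~\cite{YS} determined the orders for which R\'enyi and Tsallis entropies have these properties, and Bruno and Vaccaro~\cite{BV} studied the Sharma--Mittal family. St\'evins, Jabbour, Deside and Cerf~\cite{SJDC} traced supermodularity back to the relation
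\begin{equation}\label{eq:source}
(\bos p\wedge\bos q)\oplus(\bos p\vee\bos q)\prec\bos p\oplus\bos q,
\end{equation}
which they named a \textit{majorization precursor}. Hariharan, Krishnan and Deshpande~\cite{HKD} later found the equality cases for R\'enyi orders in $(1,\infty)$, and observed that~\eqref{eq:source} can be an equality for incomparable vectors.

Relation~\eqref{eq:source} concerns two distributions, and it does not say how far apart its two sides can be. Here we remove both limitations. For two distributions, our main theorem reads
\begin{equation}\label{eq:two}
\left(\tfrac34,\tfrac14\right)\otimes(\bos p\oplus\bos q)
\prec(\bos p\wedge\bos q)\oplus(\bos p\vee\bos q)
\prec\bos p\oplus\bos q,
\end{equation}
and every fixed factor that works in all dimensions is majorized by $(\frac34,\frac14)$. We find the optimal factor for any number of distributions. The same method shows that the supremum of~\eqref{eq:gap} over all dimensions is exactly one bit. To our knowledge, these converse results are new. Measuring a loss by a fixed tensor factor is an idea from the study of minimum-entropy couplings~\cite{CGV,Li}, where it serves to compare a coupling with the meet of its marginals.

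\medskip
\noindent
{\bf Organization and summary of results:} Section~\ref{sec:pre} fixes notation and recalls a classical description of majorization by concave functions. Section~\ref{sec:prec} proves the optimal two-sided precursor for $n$ distributions (Theorem~\ref{th:main}). It also characterizes the precursors whose majorizing side consists of joins (Theorem~\ref{th:01}), among which is an inclusion--exclusion relation. Section~\ref{sec:ent} gives the best dimension-independent constants for the Shannon entropy (Theorem~\ref{th:shannon}) and a bound for Tsallis entropies (Corollary~\ref{cor:tsallis}), and shows that the R\'enyi gap is unbounded for $\alpha\in(0,1)\cup(1,\infty)$ (Proposition~\ref{prop:renyi}). Open questions are collected in Section~\ref{sec:conc}.

\section{Preliminaries}\label{sec:pre}

All vectors have finitely many entries, which are nonnegative, and are padded with zeros when needed. For an integer $k\ge0$, let $R_k(\bos x)$ be the sum of all but the $k$ largest entries of $\bos x$. Then $\bos x$ is majorized by $\bos y$, written $\bos x\prec\bos y$, if the two vectors have the same sum and $R_k(\bos x)\ge R_k(\bos y)$ for all $k$. The direct sum $\bos x\oplus\bos y$ is the concatenation of the two vectors, and $\bos x\otimes\bos y$ has entries $x_ky_l$.

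The set $\pr$ of probability vectors with $d$ non-increasing entries is a lattice under $\prec$~\cite{Bapat,CV}. Its least upper bound is the join $\vee$, and its greatest lower bound, the meet $\wedge$, is given by
\begin{equation}\label{eq:meet}
R_k(\bos p\wedge\bos q)=\max\{R_k(\bos p),R_k(\bos q)\}.
\end{equation}
The pair formed by the meet and the join has a standard generalization to $n$ elements.

\begin{defi}[Order statistics, see~\cite{Pinelis}]
Let $\bos p_1,\dots,\bos p_n\in\pr$. For nonempty $I\subseteq\{1,\dots,n\}$ and $1\le r\le n$, put
\begin{equation}
\bos j_I=\bigvee_{i\in I}\bos p_i,\qquad
\bos p_{(r)}=\bigwedge_{|I|=r}\bos j_I .
\end{equation}
\end{defi}
\noindent The order statistics form a chain that runs from the meet $\bos p_{(1)}$ of all $n$ vectors to their join $\bos p_{(n)}$. Pinelis~\cite{Pinelis} showed that, on a distributive lattice, supermodularity inequalities extend from pairs to order statistics. The majorization lattice is not distributive in general, and we will argue directly.

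Following~\cite{SJDC}, we call $F(\bos x)=\sum_k\varphi(x_k)$ \textit{sum-concave} if $\varphi$ is concave on $[0,1]$. We normalize $\varphi(0)=0$, so that padding has no effect. For such $F$, the relation $\bos x\prec\bos y$ implies $F(\bos x)\ge F(\bos y)$~\cite{MOA}. Examples are the Shannon entropy $H(\bos p)=-\sum_kp_k\log p_k$, where $\log$ is to base $2$, and the Tsallis entropies $T_\alpha$. Writing $Z_\alpha(\bos x)=\sum_kx_k^\alpha$, the Tsallis and R\'enyi entropies of order $\alpha\in(0,1)\cup(1,\infty)$ are
\begin{equation}
T_\alpha(\bos p)=\frac{Z_\alpha(\bos p)-1}{1-\alpha},\qquad
H_\alpha(\bos p)=\frac{\log Z_\alpha(\bos p)}{1-\alpha}.
\end{equation}

Our proofs use the functions
\begin{equation}
g_{\bos x}(t)=\sum_k\min\{x_k,t\},\qquad t\ge0.
\end{equation}
They are concave, non-decreasing and piecewise linear. Statements about derivatives are always meant outside a finite set of points. The slope $g'_{\bos x}(t)$ is the number of entries larger than $t$. For a probability vector, $g_{\bos p}=1$ on $[1,\infty)$, and $g'_{\bos p}\ge1$ wherever $g_{\bos p}<1$. We also have $g_{\bos x\oplus\bos y}=g_{\bos x}+g_{\bos y}$ and
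\begin{equation}\label{eq:tensor}
g_{\bos c\otimes\bos x}(t)=\sum_{k:\,x_k>0}x_k\,g_{\bos c}(t/x_k).
\end{equation}
The first part of the next lemma is classical~\cite{MOA}. The second is a discrete form of the usual description of suprema in the convex order, for which see~\cite{KR}.

\begin{lem}\label{lem:dual}
(i) With $k$ ranging over the nonnegative integers,
\begin{equation}\label{eq:dual}
\begin{aligned}
g_{\bos x}(t)&=\min_{k}\,[kt+R_k(\bos x)],\\
R_k(\bos x)&=\max_{t\ge0}\,[g_{\bos x}(t)-kt].
\end{aligned}
\end{equation}
Hence, for vectors with the same sum, $\bos x\prec\bos y$ if and only if $g_{\bos x}\ge g_{\bos y}$.

(ii) For $\bos p,\bos q\in\pr$, we have $g_{\bos p\vee\bos q}=\min\{g_{\bos p},g_{\bos q}\}$.
\end{lem}

\begin{proof}
Sort $\bos x$ in non-increasing order and set $x_0=\infty$. Then $g_{\bos x}(t)\le kt+R_k(\bos x)$, with equality when $x_{k+1}\le t\le x_k$. This gives (i).

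The function $\min\{g_{\bos p},g_{\bos q}\}$ is concave and piecewise linear, has slopes in $\{0,\dots,d\}$, and rises from $0$ to $1$. It therefore equals $g_{\bos z}$ for some $\bos z\in\pr$, namely the vector whose $k$th entry is the length of the interval on which the slope is at least $k$. By (i), $\bos z$ is the least upper bound of $\bos p$ and $\bos q$.
\end{proof}

\section{Two-sided majorization precursors on the lattice}\label{sec:prec}

For $n\ge2$, let $\bos c_n$ be the law of the minimum of $n$ independent uniform variables on $\{1,\dots,n\}$. Its entries are decreasing, and
\begin{equation}\label{eq:cn}
R_k(\bos c_n)=(1-k/n)^n,\qquad 0\le k\le n.
\end{equation}
Thus $\bos c_2=(3,1)/4$ and $\bos c_3=(19,7,1)/27$.

\begin{theo}\label{th:main}
Let $n\ge2$. For every $d$ and all $\bos p_1,\dots,\bos p_n\in\pr$,
\begin{equation}\label{eq:main}
\bos c_n\otimes\bigoplus_{i=1}^n\bos p_i\ \prec\ \bigoplus_{r=1}^n\bos p_{(r)}\ \prec\ \bigoplus_{i=1}^n\bos p_i .
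\end{equation}
A probability vector $\bos c$ can replace $\bos c_n$ in~\eqref{eq:main}, for every $d$ and all $\bos p_1,\dots,\bos p_n$, if and only if $\bos c\prec\bos c_n$.
\end{theo}

A weaker converse, with the uniform distribution on $n$ points as the factor, can be obtained by averaging the $\bos p_{(r)}$ entrywise. That factor spreads out as $n$ grows, whereas $R_k(\bos c_n)\le e^{-k}$ for every $n$.

The proof compares sorting in the lattice with pointwise sorting of the functions $g_{\bos p_i}$. Let
\[
G_1(t)\ge\dots\ge G_n(t)
\]
be the numbers $g_{\bos p_1}(t),\dots,g_{\bos p_n}(t)$ in non-increasing order. Each $G_r$ is continuous, piecewise linear and non-decreasing, with $G_r(0)=0$ and $G_r=1$ on $[1,\infty)$. Define the \textit{excess}
\begin{equation}
E_r=g_{\bos p_{(r)}}-G_r .
\end{equation}
The following lemma bounds it in two ways. The first bound leads to Theorem~\ref{th:main}, and the second is used in Section~\ref{sec:ent}.

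\begin{lem}\label{lem:excess}
We have $E_r\ge0$ for all $r$, and $E_n=0$. For $r<n$, the set $\{E_r>0\}$ has finitely many components $(a,b)\subseteq(0,1)$, and on each of them
\begin{align}
E_r(t)&\le\frac tb\,[G_r(b)-G_r(t)],\label{eq:A}\\
E_r(t)&\le\min\left\{w\,\frac{t-a}{b-a},\ z\,\frac{b-t}{b-a}\right\},\label{eq:B}
\end{align}
where $w=G_r(b)-G_r(a)$ and $z=\sum_{s>r}[G_s(b)-G_s(a)]$.
\end{lem}

\begin{proof}
Write $f=g_{\bos p_{(r)}}$. By Lemma~\ref{lem:dual}(ii), $G_r=\max_{|I|=r}g_{\bos j_I}$. Since $\bos p_{(r)}\prec\bos j_I$ whenever $|I|=r$, we get $f\ge G_r$, with equality for $r=n$. The function $E_r$ is continuous and piecewise linear, and it vanishes at $0$ and on $[1,\infty)$. So $\{E_r>0\}$ has the stated form.

For every integer $k\ge0$, Eqs.~\eqref{eq:meet} and~\eqref{eq:dual} give
\[
\max_t\,[f(t)-kt]=\max_{|I|=r}R_k(\bos j_I)=\max_t\,[G_r(t)-kt].
\]
Because $f\ge G_r$, a maximizer on the right is also a maximizer on the left, and $E_r$ vanishes there.

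Fix a component $(a,b)$, so that $E_r(a)=E_r(b)=0$. Let the integer $\ell$ be the slope of $f$ just to the left of $b$. If the slope just to the right of $a$ were at least $\ell+2$, all maximizers of the concave function $f(t)-(\ell+1)t$ would lie in $(a,b)$. This contradicts the previous paragraph. Hence
\begin{equation}\label{eq:slopes}
\ell\le f'\le\ell+1\quad\text{on }(a,b).
\end{equation}
For $s\ge r$ we have $G_s\le G_r<f\le1$ on $(a,b)$. Outside a finite set, $G_s$ coincides locally with one of the $g_{\bos p_i}$, so
\begin{equation}\label{eq:one}
G_s'\ge1\quad\text{on }(a,b),\qquad s\ge r.
\end{equation}
It follows that $\ell-G_r'\le E_r'\le\ell$. Integrating the upper bound from $a$ to $t$ and the lower bound from $t$ to $b$ yields
\begin{align}
E_r(t)&\le\ell(t-a),\label{eq:left}\\
E_r(t)&\le G_r(b)-G_r(t)-\ell(b-t).\label{eq:right}
\end{align}
Average these with weights $\frac{b-t}{b-a}$ and $\frac{t-a}{b-a}$, respectively. The terms in $\ell$ cancel, and~\eqref{eq:A} follows from $\frac{t-a}{b-a}\le\frac tb$.

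Since $w=f(b)-f(a)$, Eq.~\eqref{eq:slopes} gives
\begin{equation}\label{eq:w}
\ell(b-a)\le w\le(\ell+1)(b-a).
\end{equation}
With~\eqref{eq:left}, this proves the first bound in~\eqref{eq:B}. For the second, note that
\[
\Gamma=\sum_{s\ge r}G_s=\min_{|I|=n-r+1}\ \sum_{i\in I}g_{\bos p_i}
\]
is concave, with $\Gamma(b)-\Gamma(a)=w+z$. As $r<n$, Eq.~\eqref{eq:one} shows that $\Gamma-G_r$ has slope at least $1$ on $(a,b)$. Therefore
\begin{align*}
G_r(b)-G_r(t)&\le\Gamma(b)-\Gamma(t)-(b-t)\\
&\le\left(\frac{w+z}{b-a}-1\right)(b-t).
\end{align*}
Substituting this into~\eqref{eq:right} and using the upper bound in~\eqref{eq:w} gives $E_r(t)\le z\frac{b-t}{b-a}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Put $\bos A=\bigoplus_i\bos p_i$ and $\bos B=\bigoplus_r\bos p_{(r)}$. All three vectors in~\eqref{eq:main} have sum $n$, so Lemma~\ref{lem:dual}(i) applies to them.

\emph{1) The right-hand relation.} Since $g_{\bos A}=\sum_rG_r$, we have
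\begin{equation}\label{eq:diff}
g_{\bos B}-g_{\bos A}=\sum_{r=1}^{n-1}E_r\ge0,
\end{equation}
and so $\bos B\prec\bos A$.

\emph{2) The left-hand relation.} Fix $t>0$. For $r<n$, let $b_r$ be the right endpoint of the component of $\{E_r>0\}$ that contains $t$, or $b_r=t$ if $E_r(t)=0$. Set
\[
\omega(s)=\max_{r<n}\frac{\mathbf 1\{s<b_r\}}{b_r}.
\]
By~\eqref{eq:A}, and because the $G_r'$ are nonnegative with sum $g'_{\bos A}$,
\begin{align}
\sum_{r<n}E_r(t)&\le\sum_{r<n}\frac{t}{b_r}\int_t^{b_r}G_r'(s)\,\dd s\nonumber\\
&\le t\int_t^\infty\omega(s)\,g'_{\bos A}(s)\,\dd s\nonumber\\
&=t\sum_{k:\,A_k>t}\int_t^{A_k}\omega(s)\,\dd s.\label{eq:split}
\end{align}
We bound the contribution of each entry $x=A_k>t$ separately. Let $\beta_1\le\dots\le\beta_{n-1}$ be the numbers $\min\{b_r,x\}$ in order, and let $\beta_0=t$. Then $\omega\le1/\beta_i$ on $(\beta_{i-1},\beta_i)$, and $\omega=0$ on $(\beta_{n-1},x)$. The product of the ratios $\beta_{i-1}/\beta_i$ is at least $t/x$, so the arithmetic--geometric mean inequality gives
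\begin{align}
\int_t^x\omega(s)\,\dd s&\le\sum_{i=1}^{n-1}\left(1-\frac{\beta_{i-1}}{\beta_i}\right)\nonumber\\
&\le(n-1)\left[1-(t/x)^{\frac1{n-1}}\right].\label{eq:amgm}
\end{align}
Define the concave function
\[
\kappa(u)=\begin{cases}nu-(n-1)u^{\frac n{n-1}},&0\le u\le1,\\ 1,&u\ge1.\end{cases}
\]
Combining \eqref{eq:diff}--\eqref{eq:amgm}, we obtain
\begin{equation}\label{eq:kappa}
g_{\bos B}(t)\le\sum_{k:\,A_k>0}A_k\,\kappa(t/A_k).
\end{equation}
For $0\le k\le n$, the function $\kappa(u)-ku$ is maximal at $u=(1-k/n)^{n-1}$, where it equals $(1-k/n)^n$. For $k>n$ its maximum is $0$. Thus, for every integer $k\ge0$,
\begin{equation}\label{eq:legendre}
\max_{u\ge0}\,[\kappa(u)-ku]=R_k(\bos c_n),
\end{equation}
and~\eqref{eq:dual} gives $\kappa\le g_{\bos c_n}$. By~\eqref{eq:kappa} and~\eqref{eq:tensor}, $g_{\bos B}\le g_{\bos c_n\otimes\bos A}$, that is, $\bos c_n\otimes\bos A\prec\bos B$. The same holds for any $\bos c\prec\bos c_n$, since then $g_{\bos c}\ge g_{\bos c_n}$.

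\emph{3) Optimality.} Suppose that $\bos c\otimes\bos A\prec\bos B$ for all inputs. Fix $u\in(0,1)$, put $v=u^{1/(n-1)}$, and let $N$ be a large integer. For $i<n$, let $\bos p_i$ have one entry $1-v^i$ and $N^2$ entries $v^i/N^2$. Let $\bos p_n$ be uniform on $N$ points. Then
\[
g_{\bos p_i}(t)\ge v^i\quad(i<n,\ t\ge N^{-2}),
\]
and $g_{\bos p_n}(t)=\min\{Nt,1\}$. In particular, $G_n(u/N)\ge u$. For $r<n$, the index sets $\{1,\dots,r\}$ and $\{1,\dots,r-1,n\}$ show, respectively, that
\[
G_r(N^{-2})\ge v^r,\qquad G_r(v^{r-1}/N)\ge v^{r-1}.
\]
The point $u/N$ lies between these two arguments, and $g_{\bos p_{(r)}}\ge G_r$ is concave. Hence, as $N\to\infty$,
\[
g_{\bos p_{(r)}}(u/N)\ge v^r+u(1-v)-o(1).
\]
Summing over $r$ and using $u+(n-1)u(1-v)=\kappa(u)$,
\[
g_{\bos B}(u/N)\ge\sum_{r<n}v^r+\kappa(u)-o(1).
\]
Now evaluate~\eqref{eq:tensor} for $\bos c\otimes\bos A$ at $t=u/N$. The entries of $\bos p_n$ contribute $g_{\bos c}(u)$. For $i<n$, the small entries of $\bos p_i$ contribute at most $v^i$, and the large one contributes $O(1/N)$. So
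\[
g_{\bos c\otimes\bos A}(u/N)\le\sum_{i<n}v^i+g_{\bos c}(u)+o(1).
\]
Since $g_{\bos c\otimes\bos A}\ge g_{\bos B}$, we conclude that $g_{\bos c}\ge\kappa$ on $(0,1)$, and thus on $[0,\infty)$. By~\eqref{eq:dual} and~\eqref{eq:legendre}, $R_k(\bos c)\ge R_k(\bos c_n)$ for all $k$, which means $\bos c\prec\bos c_n$.
\end{proof}

The right-hand relation in~\eqref{eq:main} belongs to a larger family, described by a criterion similar to the zero--one principle for sorting networks~\cite{Knuth}. A \textit{lattice polynomial} is an expression built from variables with $\wedge$ and $\vee$. On real numbers, these operations are read as $\min$ and $\max$.

\begin{theo}\label{th:01}
Let $U_1,\dots,U_L$ and $V_1,\dots,V_L$ be lattice polynomials in $n$ variables, where the $V_l$ involve only joins. The relation
\begin{equation}\label{eq:poly}
\bigoplus_{l=1}^LU_l(\bos p_1,\dots,\bos p_n)\prec\bigoplus_{l=1}^LV_l(\bos p_1,\dots,\bos p_n)
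\end{equation}
holds for every $d$ and all $\bos p_1,\dots,\bos p_n\in\pr$ if and only if $\sum_lU_l\le\sum_lV_l$ on $\{0,1\}^n$.
\end{theo}

\begin{proof}
Fix $t\ge0$ and put $h(\bos p)=1-g_{\bos p}(t)$ and $y_i=h(\bos p_i)\in[0,1]$. By Lemma~\ref{lem:dual}, $h(\bos p\vee\bos q)=\max\{h(\bos p),h(\bos q)\}$ and $h(\bos p\wedge\bos q)\le\min\{h(\bos p),h(\bos q)\}$. By induction, every lattice polynomial $U$ satisfies
\[
h\big(U(\bos p_1,\dots,\bos p_n)\big)\le U(y_1,\dots,y_n),
\]
with equality if $U$ involves only joins. Thresholding commutes with $\min$ and $\max$, so the right-hand side equals
\[
\int_0^1U\big(\mathbf 1\{y_1>\theta\},\dots,\mathbf 1\{y_n>\theta\}\big)\,\dd\theta .
\]
The condition on $\{0,1\}^n$ therefore implies $\sum_lh(U_l)\le\sum_lh(V_l)$. As $t$ is arbitrary, Lemma~\ref{lem:dual}(i) gives~\eqref{eq:poly}.

Conversely, encode the values $0$ and $1$ by the chain $(\frac12,\frac12)\prec(1,0)$. At $t=\frac12$, the function $2h$ returns the encoded value, so~\eqref{eq:poly} implies the condition.
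\end{proof}

In particular, the identity $\min_iy_i=\sum_{I\ne\emptyset}(-1)^{|I|-1}\max_{i\in I}y_i$ gives the \textit{inclusion--exclusion precursor}
\begin{equation}\label{eq:ie}
\Big(\bigwedge_{i=1}^n\bos p_i\Big)\oplus\bigoplus_{\substack{I\neq\emptyset\\|I|\text{ even}}}\bos j_I\ \prec\ \bigoplus_{|I|\text{ odd}}\bos j_I ,
\end{equation}
which has $2^{n-1}$ terms on each side and reduces to~\eqref{eq:source} for $n=2$. Applying a sum-concave function to~\eqref{eq:main} and~\eqref{eq:ie} gives the following.

\begin{cor}\label{cor:F}
For $n\ge2$, any $\bos p_1,\dots,\bos p_n\in\pr$ and any sum-concave $F$ with $\varphi(0)=0$,
\begin{gather}
\sum_iF(\bos p_i)\le\sum_rF(\bos p_{(r)})\le\sum_iF(\bos c_n\otimes\bos p_i),\label{eq:F}\\
F\Big(\bigwedge_i\bos p_i\Big)\ge\sum_{I\ne\emptyset}(-1)^{|I|-1}F(\bos j_I).\label{eq:Fie}
\end{gather}
\end{cor}

Inequalities of the form~\eqref{eq:Fie} go back to Choquet's capacities of infinite order~\cite{Choquet}. They are not formal consequences of monotonicity and supermodularity. For example, $F(S)=-\min\{|S|,2\}$ is non-increasing and supermodular on the subsets of $\{1,2,3\}$, but violates~\eqref{eq:Fie} at the three singletons.

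\section{Modularity gaps of Shannon, Tsallis, and R\'enyi entropies}\label{sec:ent}

For the Shannon entropy, Eq.~\eqref{eq:F} bounds the gap by $nH(\bos c_n)$, which is about $1.62$ bits for $n=2$. Although $\bos c_n$ is optimal as a factor, this single functional admits a better constant. We obtain it from the second bound of Lemma~\ref{lem:excess}.

\begin{theo}\label{th:shannon}
Let $n\ge2$. For every $d$ and all $\bos p_1,\dots,\bos p_n\in\pr$,
\begin{equation}\label{eq:sh1}
0\le\sum_{r=1}^nH(\bos p_{(r)})-\sum_{i=1}^nH(\bos p_i)\le\log\frac{n^n}{n!}
\end{equation}
and
\begin{multline}\label{eq:sh2}
0\le H\Big(\bigwedge_{i=1}^n\bos p_i\Big)-\sum_{I\ne\emptyset}(-1)^{|I|-1}H(\bos j_I)\\
\le(n-1)\log\frac n{n-1}.
\end{multline}
For each $n$, neither upper bound can be replaced by a smaller constant independent of $d$.
\end{theo}

\begin{proof}
For $x\in[0,1]$ we have $\int_0^1\min\{x,t\}\,\dd t/t=x-x\ln x$. Hence
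\[
H(\bos p)\ln2=\int_0^1g_{\bos p}(t)\,\frac{\dd t}t-1.
\]
Put $D_r=\int_0^1E_r(t)\,\dd t/t\ge0$. By~\eqref{eq:diff}, the difference in~\eqref{eq:sh1} equals $\sum_{r<n}D_r/\ln2$. By Lemma~\ref{lem:dual}(ii) and inclusion--exclusion for the maximum,
\[
G_1=\sum_{I\ne\emptyset}(-1)^{|I|-1}g_{\bos j_I}.
\]
The coefficients sum to $1$, so the difference in~\eqref{eq:sh2} equals $D_1/\ln2$. Since $\prod_{\nu=1}^{n-1}(1+1/\nu)^\nu=n^n/n!$, it suffices to show that
\begin{equation}\label{eq:Dr}
D_r\le\nu\ln(1+1/\nu),\qquad\nu=n-r\ge1,
\end{equation}
and that these $n-1$ bounds can be approached simultaneously.

\emph{1) Upper bound.} On a component $(a,b)$ of $\{E_r>0\}$, substitute $t=a+(b-a)y$. Then $\dd t/t\le\dd y/y$, and~\eqref{eq:B} gives
\[
\int_a^bE_r(t)\,\frac{\dd t}t\le\int_0^1\min\{wy,\,z(1-y)\}\,\frac{\dd y}y.
\]
The components are disjoint and each $G_s$ rises from $0$ to $1$. So, over all components, the numbers $w$ sum to at most $1$ and the numbers $z$ sum to at most $\nu$. A sum of minima is at most the minimum of the sums, whence
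\begin{equation}\label{eq:int}
D_r\le\int_0^1\min\{y,\,\nu(1-y)\}\,\frac{\dd y}y=\nu\ln(1+1/\nu).
\end{equation}

\emph{2) Sharpness.} We let the $n$ distributions take turns placing mass at widely separated scales. Fix an integer $K\ge n$, let $N$ be a large integer, and put $\sigma_l=\min\{1,\max\{0,l/K\}\}$. For $l=1,\dots,K+n-1$, let block $l$ consist of $N^{K+n-l}$ equal entries with total mass $\sigma_l-\sigma_{l-n}$. Let $\bos p_i$ be the sorted concatenation of the blocks with $l\equiv i\pmod n$. The masses telescope, so each $\bos p_i$ is a probability vector.

Fix $r<n$ and $l$ with $n\le l\le K$, and set
\[
t_l=(\nu+1)N^{l-K-n}/K.
\]
Evaluate the functions $g_{\bos p_i}$ at $yt_l$, with $y\in(0,1]$ fixed and $N\to\infty$. Each block before $l$ eventually contributes its whole mass, block $l$ contributes $(\nu+1)y/K$, and the later blocks contribute $O(1/N)$. Therefore the $n$ numbers $Kg_{\bos p_i}(yt_l)-(l-n)$ converge, in some order, to
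\[
(\nu+1)y,\ 1,\ 2,\ \dots,\ n-1 .
\]
Taking the $r$th largest, we get
\[
KG_r(yt_l)-(l-n)\to\max\{\nu,(\nu+1)y\}.
\]
The concave function $g_{\bos p_{(r)}}$ lies above the chord of $G_r$ between $\delta t_l$ and $t_l$. Letting $N\to\infty$ and then $\delta\to0$,
\[
\liminf_{N\to\infty}\big[Kg_{\bos p_{(r)}}(yt_l)-(l-n)\big]\ge\nu+y .
\]
Subtracting the two displays gives
\[
\liminf_{N\to\infty}KE_r(yt_l)\ge\min\{y,\,\nu(1-y)\}.
\]
For fixed $\delta\in(0,1)$ and large $N$, the $K-n+1$ intervals $[\delta t_l,t_l]$ are disjoint subsets of $(0,1)$. Apply Fatou's lemma on each of them in the variable $y$, and let $\delta\to0$. With the integral in~\eqref{eq:int}, this yields
\[
\liminf_{N\to\infty}D_r\ge\frac{K-n+1}K\,\nu\ln(1+1/\nu).
\]
The distributions do not depend on $r$, and $K$ is arbitrary. This completes the proof.
\end{proof}

For $n=2$, Theorem~\ref{th:shannon} becomes
\begin{equation}
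0\le H(\bos p\wedge\bos q)+H(\bos p\vee\bos q)-H(\bos p)-H(\bos q)\le1 .
\end{equation}
The lower bound is the supermodularity inequality of~\cite{CV}. The upper bound improves on subadditivity whenever $H(\bos p\vee\bos q)>1$. In~\eqref{eq:sh2}, the error stays below $\log e\approx1.44$ bits for all $n$ and $d$, although the sum has $2^n-1$ terms.

For Tsallis entropies we obtain the following bound, which we do not claim to be sharp.

\begin{cor}\label{cor:tsallis}
For $n\ge2$, $\alpha\in(0,1)\cup(1,\infty)$ and $\bos p_1,\dots,\bos p_n\in\pr$,
\[
0\le\sum_rT_\alpha(\bos p_{(r)})-\sum_iT_\alpha(\bos p_i)\le T_\alpha(\bos c_n)\sum_iZ_\alpha(\bos p_i).
\]
\end{cor}

\begin{proof}
Use~\eqref{eq:F} with $\varphi(x)=(x^\alpha-x)/(1-\alpha)$, together with $T_\alpha(\bos c\otimes\bos p)=T_\alpha(\bos p)+T_\alpha(\bos c)Z_\alpha(\bos p)$.
\end{proof}

The R\'enyi entropies of the limiting orders $0$ and $\infty$ are exactly modular~\cite{YS}. Between them, the Shannon entropy is the only one whose gap is bounded in absolute value uniformly in $d$.

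\begin{prop}\label{prop:renyi}
As $d$ and $\bos p,\bos q\in\pr$ vary, the quantity
\[
H_\alpha(\bos p\wedge\bos q)+H_\alpha(\bos p\vee\bos q)-H_\alpha(\bos p)-H_\alpha(\bos q)
\]
is unbounded above for each $\alpha\in(1,\infty)$, and unbounded below for each $\alpha\in(0,1)$.
\end{prop}

\begin{proof}
Write $\bos m=\bos p\wedge\bos q$, $\bos j=\bos p\vee\bos q$ and $Z=Z_\alpha$. The quantity equals $(\log\rho)/(1-\alpha)$, where
\[
\rho=\frac{Z(\bos m)Z(\bos j)}{Z(\bos p)Z(\bos q)},
\]
so in both cases we need $\rho\to0$. Let $\bos q$ be uniform on $N$ points, with $N\to\infty$, so that $Z(\bos q)=N^{1-\alpha}$. Let $\bos p$ have first entry $k/N$, with the remaining mass split equally among $M$ entries.

For $\alpha>1$, take $k=\lceil N^{1/\alpha}\rceil$ and $M=N^2$. Then $Z(\bos p)\ge Z(\bos q)$, and~\eqref{eq:source} gives $Z(\bos j)\le2Z(\bos p)$. For $i\ge k+1$, the $i$ largest entries of $\bos p$ sum to at most $\min\{i/N,1\}$. By~\eqref{eq:meet}, $\bos m$ agrees with $\bos p$ from position $k+2$ on, and all its entries are at most $1/N$. Thus $Z(\bos m)\le(k+1)N^{-\alpha}+N^{2-2\alpha}$, and
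\[
\rho\le2\left[(k+1)/N+N^{1-\alpha}\right]\to0 .
\]

For $\alpha<1$, take $k=N-1$ and $M$ so large that $Z(\bos p)\ge Z(\bos q)$. By~\eqref{eq:meet}, $m_i\le\max\{p_i,q_i\}$, so $Z(\bos m)\le2Z(\bos p)$. The join has at most $N$ nonzero entries, and all but the first have total mass at most $1/N$. Concavity gives $Z(\bos j)\le1+N^{1-2\alpha}$, and
\[
\rho\le2\left[N^{\alpha-1}+N^{-\alpha}\right]\to0 .\qedhere
\]
\end{proof}

The authors of~\cite{SJDC} mention tensor products as another conceivable form for a precursor. Since $H_\alpha$ is Schur-concave and additive, Proposition~\ref{prop:renyi} rules this out in both directions, even with an extra factor. No fixed probability vector $\bos c$ satisfies $\bos c\otimes\bos m\otimes\bos j\prec\bos p\otimes\bos q$ for all pairs in all dimensions, and none satisfies $\bos c\otimes\bos p\otimes\bos q\prec\bos m\otimes\bos j$.

\section{Conclusion}\label{sec:conc}

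The precursor of~\cite{SJDC} is one half of the case $n=2$ of a two-sided relation. Sorting $n$ distributions in the majorization lattice spreads their direct sum, but never by more than tensoring with $\bos c_n$, and this factor is optimal among those independent of the dimension. For the Shannon entropy, the supremum of the resulting increase over all dimensions is $\log(n^n/n!)$.

Our extremal examples need growing dimension, and the optimal factor and constants for fixed $d$ remain open. So do the sharp constants for Tsallis entropies. One may also exchange meets and joins in the definition of the order statistics. Theorem~\ref{th:01} gives the forward relation for these dual statistics, but we have not determined the optimal converse for $n\ge3$.

\end{document}
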